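\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\calA{{\mathcal A}}
\def\calB{{\mathcal B}}
\def\calD{{\mathcal D}}
\def\calE{{\mathcal E}}
\def\calH{{\mathcal H}}
\def\calI{{\mathcal I}}
\def\calP{{\mathcal P}}
\def\calT{{\mathcal T}}
\def\calW{{\mathcal W}}
\def\calX{{\mathcal X}}
\def\calY{{\mathcal Y}}
\def\RR{{\mathbb R}}
\def\TT{{\mathbb T}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\br{{\boldsymbol r}}
\def\dmax{\overline{d}}
\def\rmax{\overline{r}}
\def\sigmamin{\underline{\sigma}}
\def\ttsvd{\mathsf{SVD}^{\mathsf{tt}}_{\br}}
\def\incoh{\mathsf{Incoh}}
\def\spiki{\mathsf{Spiki}}
\def\trim{\mathsf{Trim}}
\def\retr{\mathsf{R}}
\def\wt{\widetilde}
\def\wh{\widehat}
\newcommand\fro[1]{\|#1\|_{\rm F}}
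\newcommand\op[1]{\|#1\|}
\newcommand\fl[1]{\|#1\|_{\flat}}
\newcommand\lr[1]{^{\langle #1\rangle}}
\newcommand\slr[1]{^{*\langle #1\rangle}}

\title{A Short Proof of Tensor-Train Completion\\ by Riemannian Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian gradient descent (RGrad) is a standard method for completing a tensor of low tensor train (TT) rank. Cai, Li and Xia proved that, when started from a sequential second-order spectral estimate, it recovers an $m$-th order tensor of side $d$ from roughly $d^{m/2}$ random entries, at a linear rate that does not depend on the condition number. We give a short and self-contained proof of their theorem, for the same algorithms and under a weaker sample size condition. The only probabilistic result we import is the matrix Bernstein inequality. The retraction is analyzed as a sequence of truncated matrix SVDs, the gradient step needs a single deviation estimate, and the initialization needs no incoherence of the estimated factors.
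\end{abstract}

\section{Introduction}

Tensor completion asks for all the entries of a $d_1\times\cdots\times d_m$ array when only a few of them have been observed. The tensor train format \citep{oseledets2011} is a convenient low-rank model for this task. Its number of parameters is linear in $m$, and the tensors of a given TT rank form a smooth manifold on which one can run gradient methods \citep{steinlechner2016}.

\citet{cai2022} gave a complete recovery guarantee for this approach. Their initialization extends the second-order spectral method of \citet{xia2019} from the Tucker format to the TT format. Their iteration takes a Riemannian gradient step, trims the large entries, and returns to the manifold by the tensor train SVD (TTSVD). Their Theorem~4 shows that the iterates converge linearly to the true tensor with high probability, provided that the number of observations satisfies
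\begin{equation}\label{eq:old}
n\geq C_m\Big(\kappa_0^{4m-4}\nu^{m+3}\rmax^{(5m-9)/2}(d^*)^{1/2}\log^{m+2}\dmax
+\kappa_0^{4m+8}\nu^{2m+2}\rmax^{3m-3}\,\dmax\log^{2m+4}\dmax\Big).
\end{equation}
Here $d^*=d_1\cdots d_m$, $\dmax$ and $\rmax$ are the largest dimension and the largest rank, $\kappa_0$ is the condition number, and $\nu$ bounds the spikiness.

Several related analyses have appeared. \citet{budzinskiy2021} proved local convergence without trimming and from fewer samples, but their neighbourhood shrinks with the sampling rate and they do not treat initialization. \citet{bian2025} analyzed a preconditioned iteration, assuming the same kind of starting point as \citet{cai2022}. \citet{cai2026} studied an online algorithm, which draws fresh observations at each step, together with an initialization tailored to it. We know of no earlier proof of the full theorem other than the original one.

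\subsection{Our Contributions}

We prove the theorem again without changing the algorithms or the step size, and without using any lemma of \citet{cai2022} as a black box. Three observations shorten the argument.

First, TTSVD is a composition of $m-1$ truncated matrix SVDs, and the true tensor has the target rank in each of them. The perturbation bound for TTSVD therefore follows from an elementary matrix inequality. The same description shows that, after trimming, every slice of every TT component is small. We call this property \emph{flatness}. It replaces the incoherence of the iterates throughout.

Second, the gradient step needs only one estimate, a bound on the sampling error after projection onto the tangent space. We obtain it by exchanging the components of the iterate for those of the true tensor, one at a time. No empirical process is involved.

Third, the second-order moment matrix concentrates after compression by \emph{any} fixed matrix with few orthonormal columns, whether or not that matrix is incoherent. So there is no need to follow the incoherence of the estimated factors through the initialization. Table~\ref{tab} compares the two proofs.

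\begin{table}[h]
\centering\small
\begin{tabular}{p{2.3cm}|p{6.6cm}|p{5.2cm}}
\hline
Part & \citet{cai2022} & This paper\\
\hline\hline
Retraction & Recursive expansion of spectral projectors; incoherence of all separations & One matrix inequality used $m-1$ times; slice norms\\
\hline
Gradient step & Three estimates; Talagrand's inequality; entrywise and nuclear norms of normal components; an imported tensor norm bound & One estimate; the tensor norm bound is proved here\\
\hline
Initialization & An imported second-moment bound; a Golden--Thompson computation; incoherence of the estimated left parts & One consequence of Bernstein's inequality, used repeatedly\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

Several ingredients are borrowed, although we prove them here. The entrywise product argument in Lemma~\ref{lem:product} comes from \citet{cai2022}, who build on \citet{tong2022}. So does the idea of comparing components in order to reduce to a fixed subspace. Concentration on a fixed subspace is the standard argument of \citet{recht2011}. The curvature bound is known for matrices \citep{wei2016} and for tensor trains \citep{budzinskiy2021}. Second-order bounds for the truncated matrix SVD are also known \citep[see][]{vu2020}, and the sequential view of TTSVD goes back to \citet{oseledets2011}. Row truncation of spectral estimates appears in \citet{keshavan2010}.

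The tensor norm bound \eqref{eq:spec} is of the type proved by \citet{xia2021}; see \citet{lucca2026} and \citet{zhou2026} for recent work on sharp forms. Our proof of it combines degree and discrepancy bounds, in the tradition of \citet{friedman1989} and its tensor version by \citet{zhou2021}. It passes from sets to vectors at a logarithmic cost, as in \citet{bollobas2004} and \citet{bilu2006}.

\subsection{Organization of the Paper}

Sections~\ref{sec:pre} and~\ref{sec:model} fix the TT notation and the sampling model, and Section~\ref{sec:alg} recalls the algorithms. Section~\ref{sec:main} states the theorem and deduces it from three lemmas. These are proved in Appendix~\ref{app:main}, with the help of four technical lemmas proved in Appendix~\ref{app:tech}. We treat exact recovery only, and do not revisit the separate results of \citet{cai2022} on noisy observations.

\subsection{Notations}

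We write $[d]=\{1,\ldots,d\}$ and assume $m\geq2$ and $\dmax\geq2$. Tensors are denoted by calligraphic letters, and $\calE_\omega$ is the standard basis tensor at the index $\omega$. The entrywise product is $\odot$, and $\otimes$ is the Kronecker or outer product. Multi-indices are ordered lexicographically. The norm $\op{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix. The norms $\fro{\cdot}$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ are the Frobenius norm, the largest absolute entry and the largest row norm. The pseudoinverse of $M$ is $M^+$. The positive constants $c_m$ and $C_m$ depend only on $m$, and $a\lesssim b$ means $a\leq C_mb$.

\section{Preliminaries of TT-format Tensors}\label{sec:pre}

\noindent{\it TT-format.}
Let $r_0=r_m=1$. A component $T_i\in\RR^{r_{i-1}\times d_i\times r_i}$ has slices $T_i(x)\in\RR^{r_{i-1}\times r_i}$ for $x\in[d_i]$. We write $\calT=[T_1,\ldots,T_m]$ for the tensor with entries
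$$\calT(x_1,\ldots,x_m)=T_1(x_1)\cdots T_m(x_m).$$
This expression is linear in each component.

\medskip\noindent{\it Separation and TT rank.}
For $0\leq i\leq m$, the separation $\calA\lr{i}$ arranges the entries of $\calA$ in a matrix with row index $(x_1,\ldots,x_i)$ and column index $(x_{i+1},\ldots,x_m)$. The TT rank lists the ranks of $\calA\lr{1},\ldots,\calA\lr{m-1}$. For any square matrix $P$ of order $d_1\cdots d_{i-1}$,
\begin{equation}\label{eq:reshape}
P\calA\lr{i-1}\ \text{ and }\ (P\otimes I_{d_i})\calA\lr{i}\ \text{ are separations of the same tensor.}
\end{equation}

\medskip\noindent{\it Left and right parts.}
Let $L(T_i)$ be $T_i$ reshaped to size $(r_{i-1}d_i)\times r_i$. The left part $T^{\leq i}$ has rows $T_1(x_1)\cdots T_i(x_i)$, and the right part $T^{\geq i}$ has columns $T_i(x_i)\cdots T_m(x_m)$. With $T^{\leq0}=T^{\geq m+1}=1$, we have
\begin{equation}\label{eq:parts}
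\calT\lr{i}=T^{\leq i}T^{\geq i+1},\qquad T^{\leq i}=(T^{\leq i-1}\otimes I_{d_i})L(T_i),\qquad i\in[m].
\end{equation}
A decomposition is \emph{left orthogonal} if $L(T_i)$ has orthonormal columns for every $i<m$. In that case, for $i<m$, the matrix $T^{\leq i}$ has orthonormal columns, and $T^{\geq i+1}$ has the same nonzero singular values as $\calT\lr{i}$.

\medskip\noindent{\it TTSVD.}
Given $\calA$ and $\br=(r_1,\ldots,r_{m-1})$, the tensor $\ttsvd(\calA)=[T_1,\ldots,T_m]$ is built from left to right. For $i<m$, the columns of $L(T_i)$ are the leading $r_i$ left singular vectors of $(T^{\leq i-1}\otimes I_{d_i})^\top\calA\lr{i}$. The last component is $T_m=(T^{\leq m-1})^\top\calA\lr{m-1}$.

\medskip\noindent{\it Tensor condition number.}
For the unknown tensor $\calT^*\neq0$, of TT rank $\br$, put
$$\sigmamin=\min_{i\in[m-1]}\sigma_{r_i}(\calT\slr{i}),\qquad
\kappa_0=\sigmamin^{-1}\max_{i\in[m-1]}\sigma_1(\calT\slr{i}).$$

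\section{TT-format Tensor Completion and Incoherence Condition}\label{sec:model}

We observe $\calT^*$ at independent, uniformly distributed indices $\Omega=(\omega_1,\ldots,\omega_n)$, and write $\calP_\Omega(\calA)=\sum_{t=1}^n\calA(\omega_t)\calE_{\omega_t}$. We assume that
$$\spiki(\calT^*):=\sqrt{d^*}\,\|\calT^*\|_\infty/\fro{\calT^*}\leq\nu,$$
which forces $\nu\geq1$. A $p_1\times p_2$ matrix of rank $r$ with compact SVD $U\Sigma V^\top$ has incoherence
$$\max\big\{\sqrt{p_1/r}\,\|U\|_{2,\infty},\ \sqrt{p_2/r}\,\|V\|_{2,\infty}\big\}.$$
We denote by $\incoh(\calT^*)$ the largest incoherence of $\calT\slr{1},\ldots,\calT\slr{m-1}$. The following fact is Lemma~2 of \citet{cai2022}.

\begin{lemma}\label{lem:incoh}
$\incoh(\calT^*)\leq\kappa_0\nu$.
\end{lemma}
\begin{proof}
Let $\calT\slr{i}=U\Sigma V^\top$ have size $p_1\times p_2$. Since $\fro{\calT^*}\leq\sqrt{r_i}\,\kappa_0\sigmamin$, each row of $U=\calT\slr{i}V\Sigma^{-1}$ has norm at most $\sqrt{p_2}\|\calT^*\|_\infty/\sigmamin\leq\kappa_0\nu\sqrt{r_i/p_1}$. The same argument applies to $V$.
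\end{proof}

\section{Riemannian Gradient Descent and Spectral Initialization}\label{sec:alg}

The two algorithms in this section are Algorithms~2 and~3 of \citet{cai2022}.

\subsection{TT-format Riemannian Gradient Descent}

Let $\trim_\zeta$ replace each entry of a tensor by the nearest point of $[-\zeta,\zeta]$. Define the retraction
$$\retr(\calW)=\ttsvd\big(\trim_\zeta(\calW)\big),\qquad \zeta=\frac{10\,\nu\fro{\calW}}{9\sqrt{d^*}}.$$
In Algorithm~\ref{alg:rgrad}, $\calP_{\TT_l}$ is the orthogonal projection onto the tangent space at $\calT_l$ of the manifold of tensors of TT rank $\br$.

\begin{algorithm}[h]
\caption{RGrad}\label{alg:rgrad}
\begin{algorithmic}
\STATE \textbf{Input:} $\calT_0$, spikiness parameter $\nu$, step size $\alpha=0.12\,d^*/n$
\FOR{$l=0,1,2,\ldots$}
\STATE $\calT_{l+1}=\retr\big(\calT_l-\alpha\,\calP_{\TT_l}\calP_\Omega(\calT_l-\calT^*)\big)$
\ENDFOR
\end{algorithmic}
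\end{algorithm}

\subsection{Sequential Spectral Initialization}

Take disjoint groups $\Omega_1,\ldots,\Omega_{2m-1}$ of $n_0=\lfloor n/(2m-1)\rfloor\geq1$ draws each, and set
$$\calY_j=\frac{d^*}{n_0}\calP_{\Omega_j}(\calT^*),\qquad
N_i=\frac12\Big(\calY_{2i-1}\lr{i}(\calY_{2i}\lr{i})^\top+\calY_{2i}\lr{i}(\calY_{2i-1}\lr{i})^\top\Big).$$
The matrix $N_i$ is an unbiased estimate of $\calT\slr{i}(\calT\slr{i})^\top$. Algorithm~\ref{alg:init} uses it to estimate the $i$-th component.

\begin{algorithm}[h]
\caption{Sequential spectral initialization}\label{alg:init}
\begin{algorithmic}
\STATE \textbf{Input:} spikiness parameter $\nu$, incoherence parameter $\mu$
\FOR{$i=1,\ldots,m-1$}
\STATE $U=\wh T^{\leq i-1}\otimes I_{d_i}$, where $\wh T^{\leq0}=1$
\STATE $\wt L=$ the leading $r_i$ left singular vectors of $U^\top N_iU$
\STATE $\overline L=\wt L$ with each row longer than $\sqrt{\mu r_i/d_i}$ scaled down to that length
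\STATE $L(\wh T_i)=\overline L(\overline L^\top\overline L)^{-1/2}$
\ENDFOR
\STATE $\wh T_m=(\wh T^{\leq m-1})^\top\calY_{2m-1}\lr{m-1}$ and $\wh\calT=[\wh T_1,\ldots,\wh T_m]$
\STATE \textbf{Output:} $\calT_0=\retr(\wh\calT)$
\end{algorithmic}
\end{algorithm}

\subsection{Computation of Riemannian Gradient}

Let $\calT$ have TT rank $\br$ and tangent space $\TT$. For $i\in[m-1]$, let $P_i$ and $Q_i$ be the orthogonal projections onto the column space and the row space of $\calT\lr{i}$. Put $P_0=1$, $P_m=0$ and $Q_m=1$. The projection in Algorithm~\ref{alg:rgrad} is computed by the formula \citep[Theorem~3.1]{lubich2015}
\begin{equation}\label{eq:proj}
\calP_\TT=\Pi_1+\cdots+\Pi_m,\qquad(\Pi_i\calA)\lr{i}=(P_{i-1}\otimes I_{d_i}-P_i)\,\calA\lr{i}Q_i .
\end{equation}
By \eqref{eq:parts}, the range of $P_i$ lies in that of $P_{i-1}\otimes I_{d_i}$. Hence each $\Pi_i$ is an orthogonal projection.

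\section{Exact Recovery and Convergence Analysis}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\calT^*$ have TT rank $\br$ and $\spiki(\calT^*)\leq\nu$. Let $\calT_0$ be the output of Algorithm~\ref{alg:init} with any $\mu\geq\incoh(\calT^*)^2$, and let $\calT_1,\calT_2,\ldots$ be the iterates of Algorithm~\ref{alg:rgrad}. There is a constant $C_m$ such that, if
\begin{equation}\label{eq:new}
n\geq C_m\Big(\kappa_0^{2m+1}\nu^{m}\rmax^{m-1/2}(d^*)^{1/2}\log^{m/2+1}\dmax
+\kappa_0^{4m+2}\nu^{2m}\rmax^{2m-1}\,\dmax\log^{m+1}\dmax\Big),
\end{equation}
then with probability at least $1-\dmax^{-m}$,
$$\fro{\calT_l-\calT^*}\leq0.9^{\,l}\,\sigmamin\qquad\text{for all }l\geq0.$$
In particular, for every $\varepsilon>0$, the error is at most $\varepsilon$ as soon as $l\geq10\log(\sigmamin/\varepsilon)$.
\end{theorem}

This contains Theorem~4 of \citet{cai2022}, which gives error $\varepsilon$ after $\lceil C_m\log(\sigmamin/\varepsilon)\rceil$ steps with probability $1-(2m+4)\dmax^{-m}$ under \eqref{eq:old}. Indeed, up to constants, the second term of \eqref{eq:old} dominates the second term of \eqref{eq:new} for every $m\geq2$. For $m\geq3$ the same holds for the first terms, because $4m-4\geq2m+1$ and $(5m-9)/2\geq m-1/2$. For $m=2$ we have $(d^*)^{1/2}\leq\dmax$, so the first term of \eqref{eq:new} is dominated by its second term. Finally, Lemma~\ref{lem:incoh} shows that every $\mu\geq\kappa_0^2\nu^2$ is admissible, including the value $4\kappa_0^4\nu^2$ used in the original proof.

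Both algorithms commute with positive rescaling of $\calT^*$, so \emph{from now on we assume $\sigmamin=1$}. Put
$$\tau=\kappa_0\sqrt{\rmax},\qquad\theta=\nu\tau,\qquad\lambda=4m\log\dmax,\qquad
\gamma=\sqrt{\frac{\dmax\lambda}{n}}+\frac{\sqrt{d^*}\,\lambda}{n}.$$
Then
\begin{equation}\label{eq:sizes}
1\leq\fro{\calT^*}\leq\tau\leq\theta,\qquad\|\calT^*\|_\infty\leq\theta/\sqrt{d^*}.
\end{equation}
Condition \eqref{eq:new} is used only to ensure that
$$\delta:=\kappa_0^2\,\theta^m\tau^{m-1}\lambda^{m/2}\gamma
=\kappa_0^{2m+1}\nu^m\rmax^{m-1/2}\lambda^{m/2}\gamma$$
is smaller than a suitable constant depending on $m$.

\subsection{Local Convergence of Riemannian Gradient Descent}

For a component $A\in\RR^{r_{i-1}\times d_i\times r_i}$, define
$$\fl{A}=\sqrt{d_i}\,\max_{x\in[d_i]}\fro{A(x)}.$$
We call a tensor \emph{flat} if it has a left orthogonal decomposition $[T_1,\ldots,T_m]$, with components of these sizes, such that $\fl{T_i}\leq3\theta$ for all $i\in[m]$. The retraction produces flat tensors and increases the error very little.

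\begin{lemma}[Retraction]\label{lem:retr}
If $\fro{\calW-\calT^*}\leq1/(500m)$, then $\retr(\calW)$ is flat and
$$\fro{\retr(\calW)-\calT^*}\leq1.01\,\fro{\calW-\calT^*}.$$
In particular, $\calT^*=\retr(\calT^*)$ is flat.
\end{lemma}

The corresponding lemma of \citet{cai2022} asserts instead that $\retr(\calW)$ is incoherent. Its proof in the arXiv version uses the inequality $\op{Wx}\leq\sqrt p\,\|W\|_\infty\op{x}$ for a matrix $W$ with $p$ rows. This fails when $W$ has more than one column and all entries of $W$ and $x$ equal one. Working with flatness avoids that step.

\begin{lemma}[Gradient step]\label{lem:local}
There is $c_m>0$ such that, if $\delta\leq c_m$, the following holds with probability at least $1-\frac12\dmax^{-m}$. Every flat $\calT$ with $\fro{\calT-\calT^*}\leq c_m$ has TT rank $\br$, and its tangent space $\TT$ satisfies
$$\fro{\calT-\alpha\calP_\TT\calP_\Omega(\calT-\calT^*)-\calT^*}\leq0.89\,\fro{\calT-\calT^*}.$$
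\end{lemma}

The conclusion is uniform in $\calT$, so it applies to iterates that depend on the sample.

\subsection{Initialization by Sequential Second-Order Spectral Method}

\begin{lemma}[Initialization]\label{lem:init}
There is $c_m>0$ such that, if $\delta\leq c_m$ and $\mu\geq\incoh(\calT^*)^2$, then with probability at least $1-\frac12\dmax^{-m}$, Algorithm~\ref{alg:init} is well defined and $\fro{\wh\calT-\calT^*}\lesssim\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c$ be the smallest of $1/(500m)$ and the constants $c_m$ in Lemmas~\ref{lem:local} and~\ref{lem:init}. Take $C_m$ in \eqref{eq:new} so large that $\delta\leq c$ and that Lemma~\ref{lem:init} gives $\fro{\wh\calT-\calT^*}\leq c/2$. With probability at least $1-\dmax^{-m}$, the conclusions of both lemmas hold.

By Lemma~\ref{lem:retr}, $\calT_0$ is flat and lies within distance $c$ of $\calT^*$. If $\calT_l$ has these two properties, then Lemmas~\ref{lem:local} and~\ref{lem:retr} show that $\calT_{l+1}$ is flat and that
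$$\fro{\calT_{l+1}-\calT^*}\leq1.01\cdot0.89\,\fro{\calT_l-\calT^*}\leq0.9\,\fro{\calT_l-\calT^*}.$$
The theorem follows by induction.
\end{proof}

\appendix

\section{Proofs of Main Lemmas}\label{app:main}

The randomness enters through the centred sampling tensor
$$\calH(\omega)=\frac{d^*}{n}\,\#\{t:\omega_t=\omega\}-1$$
and its analogues $\calH_j$, defined from $\Omega_j$ with $n_0$ in place of $n$. Thus
$$\frac{d^*}{n}\calP_\Omega(\calA)=\calA+\calH\odot\calA,\qquad \calY_j=\calT^*+\calH_j\odot\calT^*.$$
We write $h(\calA,\calB)=\langle\calH\odot\calA,\calB\rangle$.

\subsection{Proof of Lemma~\ref{lem:retr}}

Let $\epsilon=\fro{\calW-\calT^*}$ and $\calX_0=\trim_\zeta(\calW)$. By \eqref{eq:sizes}, the ratio $\fro{\calW}/\fro{\calT^*}$ lies in $[0.9,1.1]$, so
$$\|\calT^*\|_\infty\leq\zeta\leq\frac{11}{9}\cdot\frac{\theta}{\sqrt{d^*}}.$$
The first inequality shows that trimming does not increase the error in any entry. Hence $\fro{\calX_0-\calT^*}\leq\epsilon$.

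\medskip\noindent{\it Error bound.}
Let $T_1,\ldots,T_m$ be the components computed by TTSVD from $\calX_0$. For $i\in[m-1]$, define $\calX_i$ by $\calX_i\lr{i}=T^{\leq i}(T^{\leq i})^\top\calX_0\lr{i}$, so that $\retr(\calW)=\calX_{m-1}$. Put $U=T^{\leq i-1}\otimes I_{d_i}$ and $B=U^\top\calX_0\lr{i}$. By \eqref{eq:reshape} and \eqref{eq:parts},
$$\calX_{i-1}\lr{i}=UB,\qquad\calX_i\lr{i}=UL(T_i)L(T_i)^\top B.$$
Since $U$ has orthonormal columns, $\calX_i\lr{i}$ is a rank-$r_i$ truncated SVD of $\calX_{i-1}\lr{i}$. Lemma~\ref{lem:matrix}(b), with $M=\calT\slr{i}$, now gives by induction
$$\fro{\calX_i-\calT^*}\leq(1+4.04\,\epsilon)^i\epsilon\leq1.01\,\epsilon,\qquad 0\leq i\leq m-1.$$

\noindent{\it Flatness.}
By Weyl's inequality, $\sigma_{r_i}(B)=\sigma_{r_i}(\calX_{i-1}\lr{i})\geq1/2$. The leading singular values $\Sigma$ and right singular vectors $V$ of $B$ therefore give $L(T_i)=BV\Sigma^{-1}$ with $\op{V\Sigma^{-1}}\leq2$. Let $X_{i,x}$ be the $(d_1\cdots d_{i-1})\times(d_{i+1}\cdots d_m)$ matrix of those entries of $\calX_0$ whose $i$-th index is $x$. Then
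$$T_i(x)=(T^{\leq i-1})^\top X_{i,x}V\Sigma^{-1}\quad(i<m),\qquad T_m(x)=(T^{\leq m-1})^\top X_{m,x}.$$
In both cases, $\fro{T_i(x)}\leq2\fro{X_{i,x}}\leq2\zeta\sqrt{d^*/d_i}\leq3\theta/\sqrt{d_i}$. \qed

\medskip
From now on, fix a left orthogonal decomposition $\calT^*=[T_1^*,\ldots,T_m^*]$ with $\fl{T_i^*}\leq3\theta$ for all $i$.

\subsection{Proof of Lemma~\ref{lem:local}}

We work on the event of Lemma~\ref{lem:product}, which applies because $\theta^2\gamma\leq\delta\leq1$. Let $\calT=[T_1,\ldots,T_m]$ be flat, and put $\calD=\calT-\calT^*$ and $\epsilon=\fro{\calD}\leq1/2$. By Weyl's inequality, $\sigma_{r_i}(\calT\lr{i})\geq1/2$ for $i\in[m-1]$, so $\calT$ has TT rank $\br$. The error after the gradient step is
\begin{equation}\label{eq:step}
\calD-\alpha\calP_\TT\calP_\Omega\calD
=0.88\,\calD+0.12\,(\calI-\calP_\TT)\calD-0.12\,\calP_\TT(\calH\odot\calD).
\end{equation}
We show that $\fro{(\calI-\calP_\TT)\calD}\leq m\epsilon^2$ and $\fro{\calP_\TT(\calH\odot\calD)}\lesssim\delta\epsilon$. For small $c_m$, these bounds imply that \eqref{eq:step} has norm at most $0.89\,\epsilon$.

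\medskip\noindent{\it Step 1: the normal part.}
If every $Q_i$ in \eqref{eq:proj} is replaced by the identity, the sum telescopes to $\calI$, by \eqref{eq:reshape}. Hence $(\calI-\calP_\TT)\calD$ is a sum of $m-1$ tensors, the $i$-th of which has $i$-th separation
$$(P_{i-1}\otimes I_{d_i}-P_i)\calD\lr{i}(I-Q_i)=-(P_{i-1}\otimes I_{d_i})(I-P_i)\calT\slr{i}(I-Q_i).$$
Each has norm at most $\epsilon^2$ by Lemma~\ref{lem:matrix}(a).

\medskip\noindent{\it Step 2: aligning the components.}
For $i\in[m-1]$ we have $\fro{(I-P_i)\calT\slr{i}}\leq\epsilon$. Lemma~\ref{lem:matrix}(c) gives an orthogonal $O_i$ with $\fro{T^{\leq i}-T^{*\leq i}O_i}\leq\sqrt2\,\epsilon$. Replace $T_i(x)$ by $O_{i-1}T_i(x)O_i^\top$, where $O_0=O_m=1$. This preserves $\calT$, left orthogonality and the norms of all slices. Afterwards,
$$\fro{T^{\leq i}-T^{*\leq i}}\leq\sqrt2\,\epsilon\quad\text{and}\quad\fro{T^{*\leq i}}\leq\tau\qquad(0\leq i\leq m).$$
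For $i=m$ this holds because the left part is the vectorized tensor. By \eqref{eq:parts}, $L(T_i)=(T^{\leq i-1}\otimes I_{d_i})^\top T^{\leq i}$, and likewise for $T_i^*$. Therefore, for all $i\in[m]$,
\begin{equation}\label{eq:cores}
\fro{T_i-T_i^*}\leq\sqrt2\,\epsilon+\sqrt2\,\epsilon\tau\leq3\tau\epsilon,\qquad
\fro{T_i},\fro{T_i^*}\leq2\tau,\qquad\fl{T_i},\fl{T_i^*}\leq3\theta.
\end{equation}

\noindent{\it Step 3: exchanging the components.}
Fix $i\in[m]$. Write $\calT[X]$ and $\calT^*[X]$ for the tensors obtained from $\calT$ and $\calT^*$ by putting $X$ in place of the $i$-th component. By \eqref{eq:parts} and \eqref{eq:proj}, every tensor in the range of $\Pi_i$ has the form $\calT[X]$. Moreover, $\fro{\calT[X]}=\fro{L(X)T^{\geq i+1}}\geq\fro{X}/2$. It follows that
$$\fro{\Pi_i(\calH\odot\calD)}\leq\sup_{\fro{X}\leq2}h(\calD,\calT[X]).$$
Fix $X$ with $\fro{X}\leq2$, and write
$$h(\calD,\calT[X])=h(\calT[T_i],\calT[X])-h(\calT^*[T_i^*],\calT[X]).$$
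The right side contains $3(m-1)$ occurrences of components $T_j$ with $j\neq i$. Replace them by the corresponding $T_j^*$, one occurrence at a time.

By multilinearity, each replacement changes the value by a single term $\pm h(\calA,\calB)$, in which $\calA$ or $\calB$ has $j$-th component $T_j-T_j^*$. We bound this term by Lemma~\ref{lem:product}(a) and \eqref{eq:cores}. At every position $k$, one of the two components is $T_k$ or $T_k^*$, and we use its norm $\fl{\cdot}\leq3\theta$. For the other component we use the Frobenius norm. This is at most $3\tau\epsilon$ at position $j$, at most $2$ at position $i$, and at most $2\tau$ elsewhere. Thus each replacement changes the value by
$$|h(\calA,\calB)|\lesssim\lambda^{m/2}\gamma\,\theta^m\tau^{m-1}\epsilon\leq\delta\epsilon.$$
After all the replacements we are left with $h(\calT^*[T_i-T_i^*],\calT^*[X])$. By Lemma~\ref{lem:product}(b), its absolute value is $\lesssim\kappa_0^2\theta^2\gamma\,\tau\epsilon\leq\delta\epsilon$. Summing over $i$ gives $\fro{\calP_\TT(\calH\odot\calD)}\lesssim\delta\epsilon$. \qed

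\subsection{Proof of Lemma~\ref{lem:init}}

Let $\epsilon_i=\fro{(I-\wh T^{\leq i}(\wh T^{\leq i})^\top)\calT\slr{i}}$, so that $\epsilon_0=0$. We prove by induction on $i\leq m-1$ that $\wh T^{\leq i}$ is well defined, has orthonormal columns, and satisfies
\begin{equation}\label{eq:ind}
\epsilon_i\lesssim\theta^2\tau^i\gamma\leq\delta.
\end{equation}
At stage $i$, condition on $\Omega_1,\ldots,\Omega_{2i-2}$ and assume that the earlier stages have succeeded. Then $U=\wh T^{\leq i-1}\otimes I_{d_i}$ is a fixed matrix with $q=r_{i-1}d_i$ orthonormal columns. Put $M=\calT\slr{i}\in\RR^{p_1\times p_2}$ and $B=U^\top M$. By \eqref{eq:reshape}, $\fro{M-UB}=\epsilon_{i-1}\leq1/2$. Hence $B$ has rank $r_i$ and $\sigma_{r_i}(B)\geq1/2$.

\medskip\noindent{\it Step 1: concentration.}
The matrix $U^\top N_iU$ is the symmetric part of $(B+G)(B+G')^\top$, where
$$G=U^\top(\calH_{2i-1}\odot\calT^*)\lr{i},\qquad G'=U^\top(\calH_{2i}\odot\calT^*)\lr{i}$$
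are independent. Let $\rho=\sqrt{q\lambda/n}+\sqrt{d^*}\lambda/n$, and note that $\rho\leq\sqrt{r_{i-1}}\,\gamma\leq1$. Apply Lemma~\ref{lem:sandwich} with $A=B^\top$, with $A$ equal to each standard basis vector of $\RR^{p_2}$, and with $A=I_{p_2}$. These choices give, respectively,
$$\op{GB^\top}+\op{G'B^\top}\lesssim\kappa_0\theta\rho,\qquad
\|G'^\top\|_{2,\infty}\lesssim\theta\rho,\qquad
\op{G'}\lesssim\theta\big(\rho+\sqrt{p_2\lambda/n}\big).$$
Now condition on $G'$ and apply the same lemma to $G$ with $A=G'^\top$. Since $qp_2\leq d^*$,
$$\op{GG'^\top}\lesssim\theta^2\Big(\rho^2+\frac{\sqrt{qp_2}\,\lambda}{n}\Big)\leq2\theta^2\rho.$$
As $\kappa_0\leq\theta$, we obtain
$$\eta:=\op{U^\top N_iU-BB^\top}\lesssim\theta^2\sqrt{r_{i-1}}\,\gamma.$$

\noindent{\it Step 2: the spectral estimate.}
By Weyl's inequality,
$$\op{(I-\wt L\wt L^\top)U^\top N_iU}=\sigma_{r_i+1}(U^\top N_iU)\leq\eta,$$
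so $\op{(I-\wt L\wt L^\top)BB^\top}\leq2\eta$. Multiplying on the right by $(B^\top)^+$, whose Frobenius norm is at most $2\sqrt{r_i}$, gives $\fro{(I-\wt L\wt L^\top)B}\leq4\sqrt{r_i}\,\eta$. Therefore
$$\fro{(I-U\wt L\wt L^\top U^\top)M}\leq\epsilon_{i-1}+4\sqrt{r_i}\,\eta=:\beta.$$
We have $\kappa_0\sqrt{r_{i-1}r_i}\leq\tau^i$, including for $i=1$ because $r_0=1$. With the induction hypothesis, this yields $\kappa_0\beta\lesssim\theta^2\tau^i\gamma$. In particular, $\sqrt2\beta<1$ when $c_m$ is small. By Lemma~\ref{lem:matrix}(c), there is an orthogonal $O$ such that
\begin{equation}\label{eq:aligned}
\fro{U\wt L-T^{*\leq i}O}\leq\sqrt2\,\beta.
\end{equation}

\noindent{\it Step 3: truncation and normalization.}
Let $S=U^\top T^{*\leq i}O$. By \eqref{eq:aligned}, $\fro{\wt L-S}\leq\sqrt2\beta$. The rows of $S$ with last index $x$ form the matrix $(\wh T^{\leq i-1})^\top V_xO$, where $V_x$ consists of the $d_1\cdots d_{i-1}$ rows of $T^{*\leq i}$ with last index $x$. Since $\mu\geq\incoh(\calT^*)^2$, we have $\fro{V_x}^2\leq\mu r_i/d_i$. Thus every row of $S$ has length at most $\sqrt{\mu r_i/d_i}$.

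Among all matrices with this property, $\overline L$ is nearest to $\wt L$. Hence $\fro{\overline L-\wt L}\leq\sqrt2\beta<1$, and $\overline L$ has full column rank. Its polar factor $L(\wh T_i)$ is therefore defined, and it is a nearest matrix to $\overline L$ with orthonormal columns. Comparing it with $\wt L$ gives $\fro{L(\wh T_i)-\overline L}\leq\sqrt2\beta$. Together with \eqref{eq:aligned}, these bounds give
$$\epsilon_i\leq\kappa_0\fro{\wh T^{\leq i}-T^{*\leq i}O}\leq3\sqrt2\,\kappa_0\beta,$$
which proves \eqref{eq:ind}.

\medskip\noindent{\it Step 4: the last component.}
Condition on $\Omega_1,\ldots,\Omega_{2m-2}$, and apply Lemma~\ref{lem:sandwich} with $i=m-1$, $U=\wh T^{\leq m-1}$ and $A=I_{d_m}$. Since $r_{m-1}\leq d_m$,
$$\fro{\wh\calT-\calT^*}\leq\epsilon_{m-1}+\sqrt{r_{m-1}}\,\op{U^\top(\calH_{2m-1}\odot\calT^*)\lr{m-1}}
\lesssim\delta+\sqrt{\rmax}\,\theta\gamma\lesssim\delta.$$
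Each of the $m$ stages uses Lemma~\ref{lem:sandwich} at most $d^*+4\leq2\dmax^m$ times. The total probability of failure is at most $2m\dmax^me^{-\lambda}=2m\dmax^{-3m}\leq\frac12\dmax^{-m}$. \qed

\section{Technical Lemmas}\label{app:tech}

\subsection{A lemma about linear algebra}

\begin{lemma}\label{lem:matrix}
Let $M$ be a matrix of rank $r$ with $\sigma_r(M)\geq1$.
\begin{enumerate}
\item[(a)] If $P$ and $Q$ are the orthogonal projections onto the column and row spaces of a matrix $X$, then $\fro{(I-P)M(I-Q)}\leq\fro{X-M}^2$.
\item[(b)] If $\fro{Y-M}\leq\epsilon$ and $X$ is a rank-$r$ truncated SVD of $Y$, then $\fro{X-M}\leq\epsilon+4\epsilon^2$.
\item[(c)] Let $U$ and $U^*$ each have $r$ orthonormal columns, with $U^*$ spanning the column space of $M$. Then $\fro{U-U^*O}\leq\sqrt2\,\fro{(I-UU^\top)M}$ for some orthogonal matrix $O$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $(I-P)X=0$, $X(I-Q)=0$ and $M=MM^+M$, we have
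$$(I-P)M(I-Q)=(I-P)(M-X)M^+(M-X)(I-Q).$$
Now use $\op{M^+}\leq1$.

(b) With $P,Q$ as in (a), we have $X=Y-(I-P)Y(I-Q)$. Putting $Z=Y-M$ gives
$$X-M=\big[Z-(I-P)Z(I-Q)\big]-(I-P)M(I-Q).$$
The bracket is an orthogonal projection of $Z$, so its norm is at most $\epsilon$. The Eckart--Young theorem gives $\fro{X-Y}\leq\epsilon$, and hence $\fro{X-M}\leq2\epsilon$. By (a), the last term has norm at most $4\epsilon^2$.

(c) Let $s_1,\ldots,s_r\in[0,1]$ be the singular values of $U^\top U^*$. Then
$$\min_O\fro{U-U^*O}^2=2\sum_k(1-s_k)\leq2\sum_k(1-s_k^2)=2\fro{(I-UU^\top)U^*}^2.$$
Finally, $U^*=MM^+U^*$ and $\op{M^+U^*}\leq1$.
\end{proof}

\subsection{Concentration inequalities}

We use the matrix Bernstein inequality in the following form \citep[Theorem~1.6]{tropp2012}. Let $Z_t$ be independent centred $p_1\times p_2$ random matrices with $\op{Z_t}\leq R$. Suppose that $\sum_t\EE Z_tZ_t^\top$ and $\sum_t\EE Z_t^\top Z_t$ both have norm at most $\sigma^2$. Then, for $u>0$,
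$$\PP\Big(\Big\|\sum_tZ_t\Big\|\geq u\Big)\leq(p_1+p_2)\exp\Big(-\frac{u^2/2}{\sigma^2+Ru/3}\Big).$$
Put $w=d^*\lambda/n$, so that $\sqrt{w\dmax}+w=\sqrt{d^*}\,\gamma$.

\begin{lemma}\label{lem:bern}
Let $F(\omega)$ be fixed matrices of a common size, with at most $d^*$ rows and at most $d^*$ columns. Suppose that $\op{F(\omega)}\leq b$ for all $\omega$, and that $\sum_\omega F(\omega)F(\omega)^\top$ and $\sum_\omega F(\omega)^\top F(\omega)$ have norm at most $v$. Then for each $s\geq1$, with probability at least $1-e^{-s\lambda}$,
$$\Big\|\sum_\omega\calH(\omega)F(\omega)\Big\|\lesssim\sqrt{swv}+swb.$$
The same holds with any $\calH_j$ in place of $\calH$.
\end{lemma}
\begin{proof}
Apply Bernstein's inequality to $Z_t=\frac{d^*}{n}\big(F(\omega_t)-\EE F(\omega_t)\big)$, with $R=2d^*b/n$ and $\sigma^2=d^*v/n$. A sufficiently large implied constant makes the failure probability at most $2d^*e^{-2s\lambda}\leq e^{-s\lambda}$. For $\calH_j$, use $n\lesssim n_0$.
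\end{proof}

\begin{lemma}\label{lem:product}
Suppose that $\theta^2\gamma\leq1$. With probability at least $1-\frac12\dmax^{-m}$, both of the following hold.
\begin{enumerate}
\item[(a)] For all $\calA=[A_1,\ldots,A_m]$ and $\calB=[B_1,\ldots,B_m]$,
$$|h(\calA,\calB)|\lesssim\lambda^{m/2}\gamma\prod_{k=1}^m\min\big\{\fl{A_k}\fro{B_k},\ \fro{A_k}\fl{B_k}\big\}.$$
\item[(b)] For all $i\in[m]$ and all $X,X'$ inserted as the $i$-th component of $\calT^*$,
$$|h(\calT^*[X'],\calT^*[X])|\lesssim\kappa_0^2\theta^2\gamma\,\fro{X'}\fro{X}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We bound the sums of $\calH$ over boxes, and then pass to vectors and to tensor trains.

\smallskip\noindent{\it Boxes.}
Write $\calH(S)=\sum_{\omega\in S}\calH(\omega)$. Lemma~\ref{lem:bern}, applied to the indicator of a fixed set $S$, gives with probability at least $1-e^{-s\lambda}$
\begin{equation}\label{eq:set}
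|\calH(S)|\lesssim\sqrt{sw|S|}+sw.
\end{equation}
Apply this with $s=1$ to every fibre, that is, to every set obtained by fixing all indices but one. Apply it also to every nonempty box $S=S_1\times\cdots\times S_m$, with $s=\max_k|S_k|$. There are at most $m\dmax^m$ fibres, and at most $\dmax^{ms}$ boxes for each $s$. The probability that any of these bounds fails is at most
$$m\dmax^{-3m}+\sum_{s\geq1}\dmax^{-3ms}\leq(m+2)\dmax^{-3m}.$$

Since $\calH(\omega)\geq-1$, we have $|\calH(\omega)|\leq\calH(\omega)+2$. By \eqref{eq:set}, the sum of $|\calH(\omega)|$ along any fibre is therefore $\lesssim\dmax+w$. A box $S$ with longest side $s$ is covered by $|S|/s$ fibres, so $|\calH(S)|\lesssim(\dmax+w)|S|/s$. Combine this with \eqref{eq:set}, and use $s\leq\dmax$ and $\min\{a,b\}\leq\sqrt{ab}$:
$$|\calH(S)|\lesssim\sqrt{sw|S|}+\min\Big\{sw,\ \frac{(\dmax+w)|S|}{s}\Big\}
\leq2\sqrt{w(\dmax+w)|S|}\leq2\sqrt{d^*}\,\gamma\sqrt{|S|}.$$

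\noindent{\it Vectors.}
Let $d\leq\dmax$, and let $u\in\RR^d$ have entries $u_1\geq\cdots\geq u_d\geq u_{d+1}:=0$. Then $u=\sum_j(u_j-u_{j+1})\mathbf 1_{[j]}$, and
$$\sum_j(u_j-u_{j+1})\sqrt j=\sum_ju_j\big(\sqrt j-\sqrt{j-1}\big)\leq\sum_j\frac{u_j}{\sqrt j}\leq\sqrt{1+\log d}\;\op{u}.$$
Sorting the positive and negative parts separately, we can write any $u\in\RR^d$ as $\sum_ja_j\mathbf 1_{J_j}$ with $\sum_j|a_j|\sqrt{|J_j|}\lesssim\sqrt\lambda\,\op{u}$. By multilinearity, the bound for boxes gives, for all $u^{(k)}\in\RR^{d_k}$,
\begin{equation}\label{eq:spec}
|\langle\calH,u^{(1)}\otimes\cdots\otimes u^{(m)}\rangle|\lesssim\sqrt{d^*}\,\lambda^{m/2}\gamma\prod_k\op{u^{(k)}}.
\end{equation}

\noindent{\it Tensor trains.}
We have $h(\calA,\calB)=\langle\calH,\calA\odot\calB\rangle$ and $\calA\odot\calB=[Z_1,\ldots,Z_m]$, where $Z_k(x)=A_k(x)\otimes B_k(x)$. With $a_0=a_m=1$, expand
$$[Z_1,\ldots,Z_m]=\sum_{a_1,\ldots,a_{m-1}}Z_1(a_0,\cdot,a_1)\otimes\cdots\otimes Z_m(a_{m-1},\cdot,a_m).$$
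Let $\Gamma_k$ be the matrix with entries $\Gamma_k(a,a')=\op{Z_k(a,\cdot,a')}$. Applying \eqref{eq:spec} to each term gives
$$|h(\calA,\calB)|\lesssim\sqrt{d^*}\,\lambda^{m/2}\gamma\;\Gamma_1\cdots\Gamma_m
\leq\lambda^{m/2}\gamma\prod_k\sqrt{d_k}\,\fro{\Gamma_k}.$$
Finally, $d_k\fro{\Gamma_k}^2=d_k\sum_x\fro{A_k(x)}^2\fro{B_k(x)}^2\leq\fl{A_k}^2\fro{B_k}^2$, and the same holds with $A_k$ and $B_k$ exchanged.

\medskip
(b) For $i<m$, let $V$ hold the $r_i$ right singular vectors of $\calT\slr{i}$; for $i=m$, let $V=1$. Every vectorized $\calT^*[X]$ lies in the column space of $T^{*\leq i-1}\otimes I_{d_i}\otimes V$. The rows $\phi_\omega^\top$ of this matrix satisfy $\sum_\omega\phi_\omega\phi_\omega^\top=I$, and Lemma~\ref{lem:incoh} gives $\op{\phi_\omega}^2\leq\theta^4\dmax/d^*$. Apply Lemma~\ref{lem:bern} to $F(\omega)=\phi_\omega\phi_\omega^\top$, with $s=1$ and $b=v=\theta^4\dmax/d^*$. With probability at least $1-e^{-\lambda}$,
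$$\Big\|\sum_\omega\calH(\omega)\phi_\omega\phi_\omega^\top\Big\|\lesssim\theta^2\gamma+(\theta^2\gamma)^2\leq2\theta^2\gamma.$$
The matrix on the left represents $h$ on this column space in an orthonormal basis. Since $\fro{\calT^*[X]}=\fro{L(X)T^{*\geq i+1}}\leq\kappa_0\fro{X}$, the claim follows.

The total probability of failure in (a) and (b) is at most $(2m+2)\dmax^{-3m}\leq\frac12\dmax^{-m}$.
\end{proof}

\subsection{A lemma for initialization}

\begin{lemma}\label{lem:sandwich}
Let $\calT\slr{i}$ have size $p_1\times p_2$. Fix $U\in\RR^{p_1\times q}$ with orthonormal columns and $A\in\RR^{p_2\times k}$ with $k\leq d^*$. For each $j$, with probability at least $1-e^{-\lambda}$,
$$\op{U^\top(\calH_j\odot\calT^*)\lr{i}A}\lesssim
\theta\Big(\sqrt{\frac{\max\{q,k\}\lambda}{n}}\,\op{A}+\frac{\sqrt{d^*}\,\lambda}{n}\,\|A\|_{2,\infty}\Big).$$
\end{lemma}
\begin{proof}
Write $\omega=(y,z)\in[p_1]\times[p_2]$, and let $F(\omega)=\calT^*(\omega)\,U^\top e_ye_z^\top A$, where $e_y$ and $e_z$ are standard basis vectors. By \eqref{eq:sizes} and $\op{U^\top e_y}\leq1$, we have $\op{F(\omega)}\leq b:=\theta\|A\|_{2,\infty}/\sqrt{d^*}$. Moreover,
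$$\sum_\omega F(\omega)F(\omega)^\top\preceq\frac{\theta^2}{d^*}\fro{A}^2I_q,\qquad
\sum_\omega F(\omega)^\top F(\omega)\preceq\frac{\theta^2}{d^*}\,q\,A^\top A.$$
Apply Lemma~\ref{lem:bern} with $s=1$ and $v=\theta^2\max\{q,k\}\op{A}^2/d^*$.
\end{proof}

\end{document}
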